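# The Maxway CRT without Holdout Data: Sharp Double Robustness for Every Statistic and Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maxway conditional randomization test (CRT) of Li and Liu tests $X\perp Y\mid Z$ by resampling $X$ given two summaries of $Z$, one learned for $X$ and one for $Y$. Their main theorem bounds the type-I error inflation by a product of two $n$-sample total variation distances plus a low-dimensional fitting error. It requires both summaries to be independent of the test data.

We prove a theorem for the same test that contains their bound and allows the summary for $Y$ to be learned on the test data. Suppose the per-observation errors are $\delta_x,\delta_y$ and the summary is chosen among $e^K$ candidates. Then the product term becomes $\delta_x\sqrt{n\delta_y^2+K}$ for every statistic, in place of the holdout-only rate $n\delta_x\delta_y$. We also bound the *relative* inflation at small levels, with the best possible constant in the exponent. In Gaussian models we determine the limiting worst-case type-I error exactly. In sparse linear models, the unlabeled sample size sufficient for arbitrary statistics falls from $ns_\beta\log p$ to $n+s_\beta s_\theta\log^2p$.

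## 1 Introduction

Genetic and health-record studies often ask whether an exposure $X$ is related to an outcome $Y$ after accounting for many covariates $Z$. In such studies outcomes are expensive, so one would like to use every label for testing. Many exposures are screened at once, so the relevant significance levels are small. The statistic may also be the output of a complicated learning algorithm.

The model-X CRT of Candès et al. (2018) meets these needs when the law of $X$ given $Z$ is known. When that law is estimated, the Maxway CRT of Li and Liu (2023) uses a model for $Y$ as a second line of defense. This paper determines how much protection the second model gives.

### 1.1 Background

Let $(\mathbf x,\mathbf y,\mathbf Z)$ hold $n$ i.i.d. copies of $(X,Y,Z)$. The null hypothesis $X\perp Y\mid Z$ is assumed throughout. Let $h(Z)$ and $g(Z)$ be summaries intended to be sufficient for $X$ and $Y$, and write $\mathbf W=(g(\mathbf Z),h(\mathbf Z))$.

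The Maxway CRT draws copies of $\mathbf x$ from an estimate $\rho^n$ of the law $\rho^{\star n}$ of $\mathbf x$ given $\mathbf W$. Its statistic can be any function of $(\mathbf x,\mathbf y,\mathbf W)$. In averaged form, the almost double robustness theorem of Li and Liu states that the $p$-value satisfies
$$
\mathbb P(p_{\rm mw}\le\alpha)\le\alpha+2\,\mathbb E[\Delta_x\Delta_y]+\mathbb E\Delta_{x|g,h}. \tag{1}
$$
Here $\Delta_x=d_{\rm TV}(P_{\mathbf x|\mathbf Z},\rho^{\star n})$, $\Delta_y=d_{\rm TV}(P_{\mathbf y|\mathbf Z},P_{\mathbf y|\mathbf W})$ and $\Delta_{x|g,h}=d_{\rm TV}(\rho^{\star n},\rho^n)$. This bound leaves three gaps.

1. With per-observation errors $\delta_x,\delta_y$, the product has order $n\delta_x\delta_y$. If $g$ is learned from about $n$ labels, $\Delta_y$ is typically of order one, and the second model brings no gain. Li and Liu reach $\sqrt n\,\delta_x\delta_y$ only for two linear statistics with Gaussian noise.
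2. The summary $g$ must be independent of the test data. Li and Liu also propose an in-sample version, and note that their theorem does not cover it.
3. The bound is additive, so it says little at levels smaller than its error terms.

### 1.2 Our contribution

We measure the error of the $X$-model by per-observation coefficients $\hat\eta$ and $\hat r$, of orders $\delta_x^2$ and $\delta_x$. We measure the error of the $Y$-model by a log-likelihood regret $\Lambda$ that includes the cost of selecting $g$. Its size is at most about $n\delta_y^2+2K$ when there are $e^K$ candidates.

For every statistic, with $g$ learned in-sample or not, Theorem 1 gives
$$
\mathbb P(p_{\rm mw}\le\alpha)\le\alpha+\sqrt{\tfrac12\,\mathbb E\hat\eta\;\mathbb E\Lambda}+\mathbb E\Delta_{x|g,h}. \tag{2}
$$
The full theorem is a family of bounds that includes both (1) and (2).

Suppose next that $\rho$ is exact, $\hat r\le r$, and the regret is at most $R$, where $R\ge r^2\log(1/\alpha)$. Theorem 2 then gives
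$$
\mathbb P(p_{\rm mw}\le\alpha)\le\alpha\exp\Big(2r\sqrt{R\log(1/\alpha)}\Big).
$$
The constant 2 cannot be lowered. In Gaussian models with $R\to\infty$ and $r\sqrt{2R}\to\lambda$, the limiting worst-case type-I error is exactly $\Phi(\Phi^{-1}(\alpha)+\lambda)$ (Proposition 1 and Theorem 3).

### 1.3 Related work

For the model-X CRT with an arbitrary statistic, Berrett et al. (2020) bound the inflation by an $n$-sample total variation distance. Zhang, Chen and Leng (2026) extend that bound to heterogeneous data. Products of two errors are available for particular statistics. Examples are the residual products of Shah and Peters (2020) and Niu et al. (2024), which allow in-sample fits, and the loss differences of Reyero-Lobo et al. (2026). Thams and Lundborg (2026) study the bias caused by conditioning on an insufficient embedding.

Apart from (1), the closest results for arbitrary statistics concern local permutation tests. Kim et al. (2022) obtain inflation of order $\sqrt n$ times the squared bin width, so the $\sqrt n$ scaling has a precedent for fixed bins. Chen, Hore and Barber (2026) prove product bounds for bins that may depend on $\mathbf Z$ but not on $\mathbf y$. These bounds are additive. We know of no earlier doubly robust bound for arbitrary statistics that allows an outcome-dependent summary or controls the relative error.

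Our tools come from information theory. Contraction coefficients, hypercontractivity and their tensorization go back to Ahlswede and Gács (1976); see also Anantharam et al. (2013). Hadar et al. (2019) use contraction, and Sahasranand and Tyagi (2021) use hypercontractivity, to limit what a short message can reveal about a correlation. We adapt those arguments by treating the outcomes and the selected summary as a message about the discarded part of $\mathbf Z$. Here the message also determines which part is discarded. Our lower bound borrows the index-of-the-maximum device of Hadar and Shayevitz (2019).

Charging for selection by its information content is standard in adaptive data analysis (Dwork et al., 2015; Rogers et al., 2016; Russo and Zou, 2020). The max-information correction would multiply $\alpha$ by $e^R$, which diverges in our examples. The factor $r$ in our exponent makes a correction asymptotically unnecessary when $r^2R\to0$.

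## 2 Method

### 2.1 Motivation: a simple model

Let $Z=(U,V_1,\dots,V_J)$, $\varepsilon$ and $\varepsilon'$ have independent standard normal entries, and set
$$
X=rU+\sqrt{1-r^2}\,\varepsilon,\qquad Y=tU+\sqrt{1-t^2}\,\varepsilon'. \tag{3}
$$
Take $h$ constant and let the candidates be $g_j(Z)=V_j$. Every candidate misses the confounder $U$, and $\rho^\star=N(0,1)$.

A statistic can learn about the vector $\mathbf U$ in two ways. The outcomes carry about $nt^2/2$ nats about it. An in-sample choice of $j$ carries up to $\log J$ more. Only a fraction $r^2$ of this information passes from $\mathbf U$ to $\mathbf x$. This suggests that validity is governed by $r^2(nt^2/2+\log J)$, which Section 3 confirms.

### 2.2 The Maxway CRT with a learned summary

All spaces are standard Borel and all families of maps and kernels are jointly measurable. Quantities defined by suprema may be replaced by measurable upper bounds.

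Let $f(\cdot\mid z)$ be the law of $X$ given $Z=z$, and write $\nu f=\int f(\cdot\mid z)\,\nu(dz)$. For $g$ in a class $\mathcal G$, put $W_g=(g(Z),h(Z))$. Let $\mu_{g,w}$ be the law of $Z$ given $W_g=w$, let $\rho_g^\star(\cdot\mid w)=\mu_{g,w}f$, and let $\rho_g$ estimate $\rho_g^\star$. The objects $h$, $\mathcal G$, $(\rho_g)_{g\in\mathcal G}$ and the statistic $T$ may depend on independent data, on which we condition.

**Algorithm 1** (Li and Liu's test, with in-sample training allowed).

1. Compute $\hat g\in\mathcal G$ from $(\mathbf y,\mathbf Z)$, possibly using independent randomness. Put $W_i=(\hat g(Z_i),h(Z_i))$ and $S=(\hat g,\mathbf W,\mathbf y)$.
2. Draw $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ independently from $\rho^n=\bigotimes_i\rho_{\hat g}(\cdot\mid W_i)$.
3. Return $p_{\rm mw}=\big(1+\sum_m\mathbf 1\{T(\mathbf x^{(m)},S)\ge T(\mathbf x,S)\}\big)/(M+1)$.

Holdout training is the case $\mathcal G=\{g\}$.

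Write $\rho^{\star n}=\bigotimes_i\rho^\star_{\hat g}(\cdot\mid W_i)$ and $\varphi(\mathbf x,S)=\mathbb P(p_{\rm mw}\le\alpha\mid\mathbf x,S)$. Exchangeability gives $\int\varphi(\cdot,S)\,d\rho^n\le\alpha$. Hence the *effective level* satisfies
$$
\alpha^\star:=\int\varphi(\cdot,S)\,d\rho^{\star n}\le\alpha+\Delta_{x|g,h}. \tag{4}
$$
Theorems 1–3 use the test only through $\varphi$ and $\alpha^\star$. They therefore apply to any test based on $(\mathbf x,S)$.

### 2.3 Measuring the two errors

**The $X$-model.** Let $\eta_g(w)$ be the smallest $\eta\ge0$ such that
$$
\mathrm{KL}(\nu f\,\|\,\mu_{g,w}f)\le\eta\,\mathrm{KL}(\nu\,\|\,\mu_{g,w})
$$
whenever the divergence on the right is finite. Let $r_g(w)$ be the smallest $r\in[0,1]$ such that, conditionally on $W_g=w$,
$$
\mathbb E[F(Z)G(X)]\le\|F(Z)\|_{1+a}\,\|G(X)\|_{1+b} \tag{5}
$$
for all $F,G\ge0$ and all $a,b\in(0,1]$ with $ab\ge r^2$.

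Both coefficients are at most one, by data processing and Cauchy–Schwarz respectively. Both vanish when $X\perp Z\mid h(Z)$. Put $\hat\eta=\max_i\eta_{\hat g}(W_i)$ and $\hat r=\max_i r_{\hat g}(W_i)$.

**The $Y$-model.** Choose any probability measure $\pi$ on $\mathcal G$ and any conditional laws $q_g(d\mathbf y\mid\mathbf W_g)$. These serve only in the analysis. Let $P$ be the law of $(\hat g,\mathbf y,\mathbf Z)$. Let $Q$ be the law under which $\mathbf Z$ keeps its distribution, $\hat g\sim\pi$ independently of $\mathbf Z$, and $\mathbf y\sim q_{\hat g}(\cdot\mid\mathbf W)$. The *regret* is
$$
\Lambda=\log\frac{dP}{dQ},
$$
with value $+\infty$ on the singular part of $P$. Thus $\mathbb E\Lambda=\mathrm{KL}(P\|Q)$. For a deterministic learner on a countable class, when densities exist,
$$
\Lambda=\log\frac{f_y^n(\mathbf y\mid\mathbf Z)}{q_{\hat g}(\mathbf y\mid\mathbf W)}+\log\frac1{\pi(\hat g)},
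$$
where $f_y$ is the density of $Y$ given $Z$. This is the excess training log-loss plus the description length of $\hat g$.

## 3 Robustness of the Maxway CRT

### 3.1 Bound on type-I error inflation

**Theorem 1** (Type-I error bound: double robustness with a learned summary). *For every learner, statistic, $M$ and $\alpha\in(0,1)$,*
$$
\mathbb P(p_{\rm mw}\le\alpha)\le\mathbb E\alpha^\star+\sqrt{\tfrac12\,\mathbb E\hat\eta\;\mathbb E\Lambda}.
$$
*In particular, (2) holds. More generally, let $k_g(\cdot\mid z)$ be any kernels with $\mu_{g,w}k_g=\rho_g^\star(\cdot\mid w)$. Then*
$$
\mathbb P(p_{\rm mw}\le\alpha)\le\mathbb E\alpha^\star+\sqrt{\tfrac12\,\mathbb E\hat\eta^k\;\mathbb E\Lambda}+2\,\mathbb E[\Delta_x^k\Delta_y^Q], \tag{6}
$$
*where $\hat\eta^k$ is $\hat\eta$ computed with $k_g$ in place of $f$, and*
$$
\Delta_x^k=\sup_g d_{\rm TV}\big(f^n(\cdot\mid\mathbf Z),k_g^n(\cdot\mid\mathbf Z)\big),\qquad
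\Delta_y^Q=d_{\rm TV}\big(P_{\hat g,\mathbf y|\mathbf Z},Q_{\hat g,\mathbf y|\mathbf Z}\big).
$$
*The square roots are read as $+\infty$ if $\mathbb E\Lambda=\infty$. For $k_g=\rho^\star_g(\cdot\mid W_g)$, the square root in (6) can always be omitted.*

Taking $\mathcal G=\{g\}$, $q_g=P_{\mathbf y|\mathbf W}$ and $k_g=\rho_g^\star(\cdot\mid W_g)$ in (6), and using (4), gives exactly (1). Taking $k_g=f$ gives (2). In (2) the cost of overfitting $g$ is multiplied by the error of the $X$-model, so double robustness covers overfitting too.

### 3.2 Bound on relative inflation

**Theorem 2** (Type-I error bound: small levels). *Fix $r\in[0,1]$ and $\bar\alpha\in(0,1)$. Let $\mathcal E$ be an event determined by $(\hat g,\mathbf y,\mathbf Z)$ on which $\hat r\le r$ and $\alpha^\star\le\bar\alpha$. If $\mathbb E[e^\Lambda\mathbf 1_{\mathcal E}]\le e^R$ for a finite $R\ge r^2\log(1/\bar\alpha)$, then*
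$$
\mathbb P(p_{\rm mw}\le\alpha,\ \mathcal E)\le\bar\alpha\exp\Big(2r\sqrt{R\log(1/\bar\alpha)}\Big). \tag{7}
$$

One may take $\bar\alpha=\alpha$ when $\rho=\rho^\star$, and also for the rotation and permutation tests of Section 4. Suppose $m$ such tests satisfy the hypotheses at level $\alpha/m$. Then the Bonferroni procedure has familywise error at most
$$
\alpha\exp\Big(2r\sqrt{R\log(m/\alpha)}\Big)+\mathbb P(\text{one of the events fails}).
$$
An additive bound would have its error term multiplied by $m$.

### 3.3 A lower bound

**Proposition 1** (Lower bound). *In model (3), let the parameters depend on $n$, with $r,t\ge0$ tending to zero, $\log J=o(n)$ and $M\to\infty$. Suppose that*
$$
R:=nt^2/2+\log J\to\infty,\qquad r\sqrt{2R}\to\lambda\in[0,\infty].
$$
*Use $\rho=\rho^\star$. There are a learner, a statistic and a choice of $(\pi,q)$ for which $\hat r\le r$, $\hat\eta\le r^2$, $\Lambda/R\to1$ in $L^2$, and*
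$$
\mathbb P(p_{\rm mw}\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+\lambda\big)\quad\text{for every }\alpha\in(0,1).
$$

This has three consequences.

- **Both parts of the regret are needed.** The case $J=1$ shows that the rate $\sqrt n\,\delta_x\delta_y$ cannot be improved. When $t=0$, every candidate is exactly sufficient for $Y$, so the right side of (1) equals $\alpha$. Yet the type-I error tends to one if $\lambda=\infty$. Hence (1) is false for in-sample training.
- **The constant in (2) is within a factor $\sqrt{\pi/2}$ of optimal.** The square root tends to $\lambda/2$. The true inflation at $\alpha=1/2$ is asymptotic to $\lambda/\sqrt{2\pi}$ as $\lambda\to0$.
- **The constant 2 in (7) is optimal.** Suppose (7) held with a constant $c$. Apply it to $\mathcal E=\{\Lambda\le(1+\epsilon)R\}$ with $0<\lambda<\infty$, and let $n\to\infty$ and then $\epsilon\to0$. This gives $\log\{\Phi(\Phi^{-1}(\alpha)+\lambda)/\alpha\}\le c\lambda\sqrt{\log(1/\alpha)/2}$. As $\alpha\to0$, the left side is asymptotic to $2\lambda\sqrt{\log(1/\alpha)/2}$, so $c\ge2$.

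### 3.4 A tighter bound for Gaussian models

Call the $X$-model *Gaussian with correlation $\tau$ at $(g,w)$* if, given $W_g=w$,
$$
X=m+\sigma\big(\tau U+\sqrt{1-\tau^2}\,\varepsilon\big).
$$
Here $U$ is a standard normal function of $Z$, and $\varepsilon$ is standard normal and independent of $Z$. The quantities $m$, $\sigma>0$, $\tau\ge0$ and $U$ may depend on $(g,w)$. Nothing is assumed about $Y$.

**Theorem 3** (Type-I error bound: Gaussian models). *Suppose the $X$-model is Gaussian with correlation at most $r\in(0,1)$ at every $(g,w)$. Let $\mathcal E$ be an event determined by $(\hat g,\mathbf y,\mathbf Z)$ on which $\alpha^\star\le\bar\alpha$ and $\Lambda\le R$, where $R>0$. Then*
$$
\mathbb P(p_{\rm mw}\le\alpha,\ \mathcal E)\le\mathbb P\big(\xi_2\le\Phi^{-1}(\bar\alpha)\ \big|\ \xi_1\le\Phi^{-1}(e^{-R})\big),
$$
*where $(\xi_1,\xi_2)$ is a standard Gaussian pair with correlation $r$. If $R\to\infty$ and $r\sqrt{2R}\to\lambda<\infty$, the right side tends to $\Phi(\Phi^{-1}(\bar\alpha)+\lambda)$.*

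Now consider Gaussian models with $\rho=\rho^\star$, correlation at most $r$, and $\Lambda\le(1+o_P(1))R$, where $R\to\infty$. Theorem 3 and Proposition 1 identify the limiting worst-case type-I error over this class at every level. In particular, the test is asymptotically valid throughout the class if and only if $r^2R\to0$.

## 4 Construction in practice

### 4.1 Modeling $X$

**Proposition 2.** *Fix $(g,w)$ and write $\mu,\rho^\star,\eta,r$ for the corresponding objects.*

*(i) Always $\eta\le2r^2$.*

*(ii) If the model is Gaussian with correlation $\tau$, then $r\le\tau$ and $\eta\le\tau^2$.*

*(iii) If $\int\big(\sqrt{df(\cdot\mid z)}-\sqrt{df(\cdot\mid z')}\big)^2\le\delta^2$ for all $z,z'$ in a set of full $\mu$-measure, then $\eta\le2\delta^2$.*

*(iv) Suppose $L(z,\cdot)=df(\cdot\mid z)/d\rho^\star$ exists and $|L(z,x)-1|\le e^{\delta u(z)v(x)}-1$, where $u,v\ge0$ satisfy $\|u\|_{L^k(\mu)},\|v\|_{L^k(\rho^\star)}\le\sqrt k$ for all $k\ge2$. Then $r\le250\,\delta$.*

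*(v) Suppose $X\mid Z\sim N(m(Z),1)$, or $X$ is binary with log-odds $m(Z)$. If $m(Z)-\int m\,d\mu$ is sub-Gaussian under $\mu$ with variance proxy $\delta^2$, then $r\le C\delta$ for an absolute constant $C$.*

Parts (i)–(iii) are essentially classical; see Ordentlich and Polyanskiy (2022) for a sharper form of (iii). By Hoeffding's lemma, (v) applies at every $(g,w)$, whatever the class $\mathcal G$, as soon as some function of $h(Z)$ approximates $m(Z)$ uniformly within $\delta$.

### 4.2 Modeling $Y$

Assume that $Y$ has conditional densities, and define the population error
$$
D_g=\log\mathbb E\,\frac{f_y(Y\mid Z)}{f_y(Y\mid W_g)}.
$$
This is a Rényi divergence of order two. It vanishes when $W_g$ is sufficient for $Y$.

**Proposition 3.** *(i) (Holdout training.) If $\mathcal G=\{g\}$, one can choose $q$ so that $\mathbb E\Lambda=nI(Y;Z\mid W_g)$ and $\mathbb Ee^\Lambda=e^{nD_g}$.*

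*(ii) (Any in-sample learner.) If $|\mathcal G|=e^K$, one can choose $(\pi,q)$ so that, for every $d\ge0$,*
$$
\mathbb E\Lambda\le n\,\mathbb ED_{\hat g}+2K,\qquad \mathbb E\big[e^\Lambda\mathbf 1\{D_{\hat g}\le d^2\}\big]\le e^{nd^2+2K}.
$$

*(iii) (Penalized likelihood.) Let $\mathcal G$ be countable. Suppose $\hat g$ maximizes $\pi(g)q_g(\mathbf y\mid\mathbf W_g)$, or is drawn with probabilities proportional to these numbers. Then*
$$
\Lambda\le\inf_g\log\frac{f^n_y(\mathbf y\mid\mathbf Z)}{\pi(g)\,q_g(\mathbf y\mid\mathbf W_g)}.
$$

Part (iii) is the two-part coding argument of Barron and Cover (1991). If one working model $q_{g_0}$ is correct, it gives $\Lambda\le\log(1/\pi(g_0))$ for every $n$. The learner does not have to find $g_0$.

### 4.3 Semi-supervised learning

**Convergence rate example 1** (Gaussian linear model). As in Li and Liu's running example, let
$$
Z\sim N(0,\Sigma)\text{ in }\mathbb R^p,\qquad X=Z^\top\beta^\star+\varepsilon,\qquad Y=Z^\top\theta^\star+\varepsilon',
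$$
with independent standard normal noises. Take $h(Z)=Z^\top\beta$, fitted on $N$ unlabeled observations. Take $\hat g(Z)=Z^\top\hat\theta$, fitted on the test data. Fit the mean and variance of a Gaussian $\rho_{\hat g}$ by least squares on $N\ge4$ further unlabeled observations.

With $\|b\|_\Sigma^2=b^\top\Sigma b$, put $\delta_x=\|\beta-\beta^\star\|_\Sigma$ and $\delta_y^2=\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2$. If $\hat\theta$ takes at most $e^K$ values, then for every statistic
$$
\mathbb P(p_{\rm mw}\le\alpha)\le\alpha+\delta_x\sqrt{\frac{n\delta_y^2}{2}+K}+\sqrt{\frac{2(n+K)}{N-3}}. \tag{8}
$$
An $s$-sparse fit with bounded entries, rounded to multiples of $n^{-1/2}$, has $K=O(s\log(np))$. Rounding is unnecessary for estimators such as the lasso with a fixed penalty.

**Proposition 4** (Unrounded sparse fits). *In this example, let $\hat\theta$ be any function of the Gram matrix of $(\mathbf y,\mathbf Z)$. For $1\le s\le p$ and every statistic,*
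$$
\mathbb P(p_{\rm mw}\le\alpha)\le\alpha+C\delta_x\sqrt{n\delta_y^2+s\log(ep)}+C\sqrt{\frac{n+s\log(ep)}N}+\mathbb P(\|\hat\theta\|_0>s),
$$
*where $C$ is an absolute constant.*

One can also avoid fitting $\rho$ by conditioning on a sufficient statistic, as in Huang and Janson (2020). Generate the copies by applying to $\mathbf x$ uniformly random orthogonal maps that fix the columns of $\mathbf W$. These maps preserve $\rho^{\star n}$, so $\alpha^\star\le\alpha$ and the terms involving $N$ disappear.

For comparison, assume the lasso rates used by Li and Liu: $\delta_x^2\lesssim s_\beta\log p/N$ and $\delta_y^2\lesssim s_\theta\log p/n$. Assume also that $\|\hat\theta\|_0\lesssim s_\theta$ with probability tending to one. The inflation then vanishes when $N$ is of larger order than the last column below. The second row uses $\Delta_y\le1$, which is better here than $\Delta_y\lesssim\sqrt n\,\delta_y$.

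| Test and analysis | Training of $g$ | Statistic | Sufficient $N$ |
|---|---|---|---|
| Model-X CRT, Berrett et al. | none | any | $ns_\beta\log p$ |
| Maxway CRT, bound (1) | holdout | any | $ns_\beta\log p$ |
| Maxway CRT, Li and Liu's refined bounds | holdout | two linear statistics | $n+s_\beta s_\theta\log^2p$ |
| Maxway CRT, this paper | holdout or in-sample | any | $n+s_\beta s_\theta\log^2p$ |
| Rotation version, this paper | holdout or in-sample | any | $s_\beta s_\theta\log^2p$ |

**Convergence rate example 2** (Bins learned from the outcome). Let $h$ be discrete and let $\mathcal G$ consist of $e^K$ partitions, such as regression trees with splits on a grid. Choose $\hat g$ using $(\mathbf y,\mathbf Z)$, and permute $\mathbf x$ within the cells of $\mathbf W$. These permutations preserve $\rho^{\star n}$, so $\alpha^\star\le\alpha$. If the laws $f(\cdot\mid z)$ within each cell have Hellinger diameter at most $\delta_x$, then Theorem 1 and Propositions 2(iii) and 3(ii) bound the type-I error by
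$$
\alpha+\delta_x\sqrt{n\,\mathbb ED_{\hat g}+2K}.
$$

## 5 Discussion

**The error measures.** The coefficients $\hat\eta$ and $\hat r$ are sensitive to rare regions where the $X$-model is badly wrong. When such regions exist, (2) alone can be weaker than (1). The general bound (6) allows their contribution to be moved into the total variation term.

**What is not covered.** The summary $h$ must still be trained on independent data. For a plug-in $\rho$, the term $\Delta_{x|g,h}$ is the same as in (1). A deterministic learner with a continuous output distribution typically has infinite regret. Outside Proposition 4, such a learner must be rounded or randomized. Proposition 1 shows that some restriction on the learner is unavoidable.

# Appendix

## A Proofs

Two facts are used repeatedly. First, under the null, $\mathbf x$ given $(\hat g,\mathbf y,\mathbf Z)$ has law $f^n(\cdot\mid\mathbf Z)$, because the learner does not see $\mathbf x$. We extend $Q$ to $\mathbf x$ by the same kernel. Second, under $Q$, $\hat g$ is independent of $\mathbf Z$ and $\mathbf y$ is generated from $(\hat g,\mathbf W)$. Therefore
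$$
Q_{\mathbf Z|S}=\bigotimes_i\mu_{\hat g,W_i},\qquad Q_{\mathbf x|S}=\rho^{\star n}. \tag{A1}
$$

### A.1 Two useful lemmas

The first lemma is the classical tensorization property.

**Lemma A1.** *Let $\mu_1,\dots,\mu_n$ be input laws for a kernel $f$, with coefficients $\eta_i$ and $r_i$.*

*(a) If $\mathrm{KL}(\nu\|\bigotimes_i\mu_i)<\infty$, then $\mathrm{KL}(\nu f^n\,\|\,\bigotimes_i\mu_if)\le(\max_i\eta_i)\,\mathrm{KL}(\nu\,\|\,\bigotimes_i\mu_i)$.*

*(b) For independent pairs $(Z_i,X_i)$ with $Z_i\sim\mu_i$ and $X_i\mid Z_i\sim f$, inequality (5) holds for $F(\mathbf Z)$ and $G(\mathbf x)$ whenever $a,b\in(0,1]$ and $ab\ge\max_ir_i^2$.*

*Proof.* (a) Draw $\mathbf Z\sim\nu$ and $\mathbf x\sim f^n(\cdot\mid\mathbf Z)$. Then $X_i\perp X_{<i}\mid Z_{<i}$, so convexity gives
$$
\mathbb E\,\mathrm{KL}(P_{X_i|X_{<i}}\|\mu_if)\le\mathbb E\,\mathrm{KL}(P_{Z_i|Z_{<i}}f\|\mu_if)\le\eta_i\,\mathbb E\,\mathrm{KL}(P_{Z_i|Z_{<i}}\|\mu_i).
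$$
Sum over $i$ and use the chain rule on both sides.

(b) Applying (5) to the last pair bounds the expectation by $\mathbb E\big[\|F(Z_{<n},\cdot)\|_{1+a}\|G(X_{<n},\cdot)\|_{1+b}\big]$. Induction on $n$ finishes the proof. ∎

**Lemma A2.** *Let $F\ge0$ be bounded, with $\mathbb EF=1$ and $\|F\|_{1+a}=A$. Let $\kappa\ge1+1/a$ be an even integer. If $H\ge0$ and $\|H\|_k\le\sigma\sqrt k$ for $2\le k\le\kappa$, then*
$$
\mathbb E\big[|F-1|H\big]\le\sigma\sqrt{8e\kappa(A^2-1)}.
$$

*Proof.* Let $V=\operatorname{sign}(F-1)H$ and let $V'$ be an independent copy. The left side equals $c:=\mathbb E[F(V-\mathbb EV)]$. For $t\ge0$, the inequalities of Hölder and Jensen give
$$
1+tc\le A\,\|1+t(V-\mathbb EV)\|_\kappa\le A\,\|1+t(V-V')\|_\kappa.
$$
The odd moments of $V-V'$ vanish, and $\mathbb E(V-V')^{2j}\le(8j\sigma^2)^j$. Moreover
$$
\binom\kappa{2j}=\binom{\kappa/2}j\frac{(\kappa-1)(\kappa-3)\cdots(\kappa-2j+1)}{(2j-1)!!}\le\binom{\kappa/2}j\frac{\kappa^j}{j!},
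$$
and $j^j\le e^jj!$. Expanding the $\kappa$th power therefore gives $\|1+t(V-V')\|_\kappa^2\le1+t^2s^2$, where $s^2=8e\kappa\sigma^2$. The choice $t=c/s^2$ yields $1+c^2/s^2\le A^2$. ∎

### A.2 Proof of Theorem 1

It suffices to prove (6). Given $(\hat g,\mathbf y,\mathbf Z)$, draw $\tilde{\mathbf x}\sim k_{\hat g}^n(\cdot\mid\mathbf Z)$, and put
$$
\psi=\int\varphi(\mathbf x,S)\,(f^n-k_{\hat g}^n)(d\mathbf x\mid\mathbf Z).
$$
Then $\mathbb P(p_{\rm mw}\le\alpha)=\mathbb E_P\varphi(\tilde{\mathbf x},S)+\mathbb E_P\psi$.

By (A1) and $\mu_{g,w}k_g=\mu_{g,w}f$, we have $\mathbb E_Q[\psi\mid S]=0$. Also $|\psi|\le\Delta_x^k$, which depends only on $\mathbf Z$. Since $P$ and $Q$ give $\mathbf Z$ the same law, conditioning on $\mathbf Z$ shows that
$$
\mathbb E_P\psi=\mathbb E_P\psi-\mathbb E_Q\psi\le2\,\mathbb E[\Delta_x^k\Delta_y^Q].
$$

For the other term,
$$
\mathbb E_P\varphi(\tilde{\mathbf x},S)\le\mathbb E\alpha^\star+\mathbb E\,d_{\rm TV}(P_{\tilde{\mathbf x}|S},\rho^{\star n}).
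$$
If $k_g=\rho_g^\star(\cdot\mid W_g)$, the last distance is zero. Otherwise we may assume $\mathbb E\Lambda<\infty$. Put $I(S)=\mathrm{KL}(P_{\mathbf Z|S}\|Q_{\mathbf Z|S})$. The chain rule gives $\mathbb E_PI(S)\le\mathrm{KL}(P\|Q)=\mathbb E\Lambda$.

The laws $P_{\tilde{\mathbf x}|S}$ and $\rho^{\star n}$ are the images of $P_{\mathbf Z|S}$ and $Q_{\mathbf Z|S}$ under $k_{\hat g}^n$. By (A1), Lemma A1(a) and Pinsker's inequality,
$$
d_{\rm TV}(P_{\tilde{\mathbf x}|S},\rho^{\star n})\le\sqrt{\hat\eta^kI(S)/2}.
$$
Taking expectations and applying Cauchy–Schwarz gives (6). ∎

### A.3 Proof of Theorem 2

Put $\ell=\log(1/\bar\alpha)$ and $F=e^\Lambda\mathbf 1_{\mathcal E}$. Since $\mathbb E_PF<\infty$, the restriction of $P$ to $\mathcal E$ has $Q$-density $F$. Hence
$$
\mathbb P(p_{\rm mw}\le\alpha,\mathcal E)=\mathbb E_Q[F\varphi(\mathbf x,S)]. \tag{A2}
$$
Let $a,b\in(0,1]$ with $ab\ge r^2$. Both $\hat r$ and $\alpha^\star$ are functions of $S$. If $\hat r>r$ or $\alpha^\star>\bar\alpha$, then $F=0$. Otherwise (A1), Lemma A1(b) and $\varphi^{1+b}\le\varphi$ apply. In both cases,
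$$
\mathbb E_Q[F\varphi\mid S]\le\mathbb E_Q[F^{1+a}\mid S]^{1/(1+a)}\;\bar\alpha^{1/(1+b)}.
$$
Jensen's inequality gives $\mathbb E_QF^{1+a}=\mathbb E_PF^a\le e^{aR}$. Averaging over $S$ and using Jensen again,
$$
\mathbb P(p_{\rm mw}\le\alpha,\mathcal E)\le e^{aR/(1+a)}\,\bar\alpha^{1/(1+b)}\le\bar\alpha\,e^{aR+b\ell}.
$$
If $r=0$, let $a,b\to0$. If $r>0$, take $a=r\sqrt{\ell/R}\le1$ and $b=r\sqrt{R/\ell}$. This proves (7) when $b\le1$. When $b>1$ we have $r\sqrt{R\ell}>\ell$, so the right side of (7) exceeds one. ∎

### A.4 Proof of Proposition 1

Take
$$
\hat j=\arg\max_j\mathbf V_j^\top\mathbf U,\qquad s=\sqrt{2\log J/n},\qquad \mathbf v=t\mathbf y+s\mathbf V_{\hat j},\qquad T=\mathbf x^\top\mathbf v.
$$
The vector $\mathbf v$ is a function of $S$, and $n(t^2+s^2)=2R$. Proposition 2(ii) gives the bounds on $\hat r$ and $\hat\eta$.

With $\pi$ uniform and $q_g=N(0,I_n)$,
$$
\Lambda=\log J-\frac n2\log(1-t^2)+\frac12\sum_i\big(Y_i^2-\varepsilon_i'^2\big).
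$$
Its mean is $(1+o(1))R$ and its variance is $nt^2\le2R$. Thus $\Lambda/R\to1$ in $L^2$.

Given $(\mathbf U,\mathbf y)$, we have $\mathbf V_{\hat j}=\zeta\,\mathbf U/\|\mathbf U\|+\mathbf V^\perp$. Here $\zeta$ is the maximum of $J$ independent standard normals, and $\mathbf V^\perp$ is an independent standard normal vector in $\mathbf U^\perp$. Since $\zeta=\sqrt{2\log J}+O_P(1)=o_P(\sqrt n)$,
$$
\mathbf U^\top\mathbf V_{\hat j}=ns+O_P(\sqrt n),\qquad\mathbf U^\top\mathbf y=nt+O_P(\sqrt n),
$$
and the Gram matrix of $(\mathbf y,\mathbf V_{\hat j})/\sqrt n$ tends to $I_2$ in probability. It follows that $\mathbf U^\top\mathbf v=2R+O_P(\sqrt R)$ and $\|\mathbf v\|^2=2R(1+o_P(1))$. Therefore
$$
\frac{T}{\|\mathbf v\|}=r\sqrt{2R}\,(1+o_P(1))+\sqrt{1-r^2}\,\xi,\qquad\xi\sim N(0,1).
$$
Given the data, the resampled values of $T/\|\mathbf v\|$ are i.i.d. standard normal. As $M\to\infty$, we get $p_{\rm mw}=1-\Phi(T/\|\mathbf v\|)+o_P(1)$, and the limit follows. ∎

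### A.5 Proof of Theorem 3

Let $\Gamma(s,t)=\mathbb P(\xi_1\le\Phi^{-1}(s),\,\xi_2\le\Phi^{-1}(t))$. We use Borell's (1985) theorem in its functional form (see Mossel and Neeman, 2015). It states that if $\mathbf U,\mathbf V'$ are jointly Gaussian standard vectors with cross-covariance $rI_n$, and $F_0,G_0$ take values in $[0,1]$, then
$$
\mathbb E[F_0(\mathbf U)G_0(\mathbf V')]\le\Gamma(\mathbb EF_0,\mathbb EG_0).
$$

Work under $Q$ given $S$. By (A1), the pairs $(U_i,V_i)$ with $V_i=(X_i-m_i)/\sigma_i$ are independent standard Gaussian pairs with correlations $\tau_i\le r$. Realize them through a Markov chain $\mathbf Z\to\mathbf U\to\mathbf V'\to\mathbf V$, whose last two steps have coordinate correlations $r$ and $\tau_i/r$.

With $F=e^\Lambda\mathbf 1_{\mathcal E}\le e^R$, apply Borell's theorem to $F_0=e^{-R}\mathbb E_Q[F\mid S,\mathbf U]$ and $G_0=\mathbb E_Q[\varphi\mid S,\mathbf V']$. Since $F=0$ when $\alpha^\star>\bar\alpha$, we obtain
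$$
\mathbb E_Q[F\varphi\mid S]\le e^R\,\Gamma\big(e^{-R}\mathbb E_Q[F\mid S],\bar\alpha\big).
$$
The function $\Gamma(\cdot,\bar\alpha)$ is increasing and concave, because its derivative at $s$ is $\Phi\big((\Phi^{-1}(\bar\alpha)-r\Phi^{-1}(s))/\sqrt{1-r^2}\big)$. As $\mathbb E_QF\le1$, (A2) and Jensen's inequality give the bound $e^R\Gamma(e^{-R},\bar\alpha)$. This is the stated conditional probability.

For the limit, write $\xi_2=r\xi_1+\sqrt{1-r^2}\,\xi$ with $\xi$ independent of $\xi_1$. Under the conditioning, $\xi_1/\sqrt{2R}\to-1$ in probability. Since $r\to0$, the conditional law of $\xi_2$ tends to $N(-\lambda,1)$. ∎

### A.6 Proof of Proposition 2

(i) Let $\mathrm{KL}(\nu\|\mu)<\infty$, $F=d\nu/d\mu$ and $G=d(\nu f)/d\rho^\star$. If (5) holds for $(a,b)$, then $\mathbb E[F(Z)^{1/(1+a)}G(X)^{1/(1+b)}]\le1$. The joint laws of $(Z,X)$ with inputs $\nu$ and $\mu$ have divergence $\mathrm{KL}(\nu\|\mu)$. The Donsker–Varadhan inequality thus gives
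$$
\frac{\mathrm{KL}(\nu\|\mu)}{1+a}+\frac{\mathrm{KL}(\nu f\|\rho^\star)}{1+b}\le\mathrm{KL}(\nu\|\mu).
$$
Hence $\eta\le a(1+b)$. Take $b=1$ and $a=r^2$, or let $a\downarrow0$ if $r=0$.

(ii) Nelson's (1973) theorem states that a standard Gaussian pair with correlation $\tau$ satisfies (5) for all $a,b>0$ with $ab\ge\tau^2$. Replacing $F(Z)$ by $\mathbb E[F(Z)\mid U]$ extends this to $(Z,X)$. So $r\le\tau$. Taking $a=\tau^2/b$ and $b\to\infty$ in the proof of (i) gives $\eta\le\tau^2$ when $\tau>0$. The case $\tau=0$ is immediate.

(iii) Let $\gamma$ be any law on the given set. Let $G$ have mean zero and variance one under $\gamma f$, and put $m(z)=\int G\,df(\cdot\mid z)$. By Cauchy–Schwarz,
$$
(m(z)-m(z'))^2\le2\delta^2\Big(\int G^2df(\cdot\mid z)+\int G^2df(\cdot\mid z')\Big).
$$
Averaging over $z,z'\sim\gamma$ gives $\operatorname{Var}_\gamma m\le2\delta^2$. Consequently
$$
\chi^2(\nu f\|\gamma f)=\sup_G\Big(\int m\,d\nu\Big)^2\le2\delta^2\chi^2(\nu\|\gamma).
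$$
Following Choi et al. (1994), insert this into the identity $\mathrm{KL}(\nu\|\mu)=\int_0^1\chi^2(\nu\,\|\,(1-t)\nu+t\mu)\,dt/t$, applied to inputs and to outputs.

(iv) Let $a,b\in(0,1]$ with $\sqrt{ab}\ge250\delta$. By truncation and scaling, we may assume that $F,G$ are bounded with mean one. Put $A=\|F\|_{1+a}$ and $B=\|G\|_{1+b}$. The function $L-1$ integrates to zero in each argument, so
$$
\mathbb E[FG]-1=\iint(F-1)(G-1)(L-1)\,d\mu\,d\rho^\star\le\sum_{j\ge1}\frac{\delta^j}{j!}\,\mathbb E\big[|F-1|u^j\big]\,\mathbb E\big[|G-1|v^j\big].
$$
Choose an even integer $\kappa\in[1+1/a,\,4/a]$. For $2\le k\le\kappa$ we have $\|u^j\|_k\le(jk)^{j/2}\le j^{j/2}\kappa^{(j-1)/2}\sqrt k$. Lemma A2 gives
$$
\mathbb E\big[|F-1|u^j\big]\le\sqrt{8e(A^2-1)}\,(4j/a)^{j/2},
$$
and similarly for $G$. Using $j^j\le e^jj!$,
$$
\mathbb E[FG]\le1+8e\sum_{j\ge1}\Big(\frac{4e}{250}\Big)^j\sqrt{(A^2-1)(B^2-1)}\le1+\sqrt{(A^2-1)(B^2-1)}\le AB.
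$$

(v) We may assume $\delta\le1$. Put $d=m(z)-\int m\,d\mu$.

In the Gaussian case, center $x$ at $\int m\,d\mu$. Then $L=e^{xd-d^2/2}/\Psi(x)$, where $\Psi(x)=\mathbb E_\mu e^{xd-d^2/2}$ lies in $[e^{-\delta^2/2},e^{\delta^2x^2/2}]$. Thus $\log L\le|xd|+\delta$, and
$$
1-L\le\min\{1,\ |xd|+d^2/2+\delta^2x^2/2\}\le|xd|+|d|+\delta|x|.
$$
So $|L-1|\le\exp\{\delta(1+|d|/\delta)(1+|x|)\}-1$. Both $1+|d|/\delta$ and $1+|x|$ have $L^k$ norms at most an absolute constant times $\sqrt k$. Part (iv) applies after rescaling.

In the binary case, let $f_0$ be the law with log-odds $\int m\,d\mu$. Then $|\log(f/f_0)|\le|d|$. Jensen's inequality gives $\mathbb Ee^{-|d|}\ge e^{-\delta}$ and $\mathbb Ee^{|d|}\le(\mathbb Ee^{|d|/\delta})^\delta\le e^{2\delta}$. Hence $|\log L|\le|d|+2\delta$, and (iv) applies with $v=1$. ∎

### A.7 Proof of Proposition 3

In (i) and (ii), take $q_g=\prod_if_y(Y_i\mid W_{g,i})$ and $\pi$ uniform. Put $L_g=f_y^n(\mathbf y\mid\mathbf Z)/q_g$, so that $\mathbb EL_g=e^{nD_g}$. In (i), $\Lambda=\log L_g$, and both identities follow.

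In (ii), the conditional probability of selecting any $g$ is at most one, so $e^\Lambda\le e^KL_{\hat g}$. Hence
$$
\mathbb E\big[e^{\Lambda-nD_{\hat g}}\mathbf 1\{D_{\hat g}<\infty\}\big]\le e^K\sum_{g:\,D_g<\infty}e^{-nD_g}\,\mathbb EL_g\le e^{2K}.
$$
This gives the second claim directly. It gives the first by Jensen's inequality, the case $\mathbb ED_{\hat g}=\infty$ being trivial.

In (iii), a maximizer has $e^\Lambda\le f_y^n/\max_g\pi(g)q_g$. A proportional draw has $e^\Lambda=f_y^n/\sum_g\pi(g)q_g$. ∎

## B Details of Convergence rate example 1

### B.1 Proof of (8)

For fixed $\theta$, let $W_\theta=(Z^\top\theta,Z^\top\beta)$, with redundant coordinates removed. It has dimension $k\le2$ and an invertible covariance matrix $\Sigma_\theta$. Write
$$
X=W_\theta^\top\gamma_\theta+\sqrt{v_\theta}\,U_\theta+\varepsilon, \tag{A3}
$$
where $U_\theta$ is the standardized residual of $Z^\top\beta^\star$ on $W_\theta$. Since $W_\theta$ determines $Z^\top\beta$, we have $v_\theta\le\delta_x^2$. Proposition 2(ii) then gives $\hat\eta\le\delta_x^2$.

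A Gaussian integral gives $D_\theta=\log\{1+\operatorname{Var}(Z^\top\theta^\star\mid W_\theta)\}\le\|\theta-\theta^\star\|_\Sigma^2$. By Proposition 3(ii), $\mathbb E\Lambda\le n\delta_y^2+2K$. This yields the middle term of (8).

Let $\hat\gamma$ and $\hat\sigma^2$ be the least-squares coefficients and the unbiased variance estimate, and let $\sigma^2=1+v_{\hat\theta}$. Then
$$
\mathrm{KL}(\rho^n\|\rho^{\star n})=\frac n2\Big(\frac{\hat\sigma^2}{\sigma^2}-1-\log\frac{\hat\sigma^2}{\sigma^2}\Big)+\frac{\|\mathbf W(\hat\gamma-\gamma_{\hat\theta})\|^2}{2\sigma^2}.
$$
Condition on the test data and $\hat\theta$. The ratio $\hat\sigma^2/\sigma^2$ has law $\chi_m^2/m$ with $m=N-k$, and $-\mathbb E\log(\chi^2_m/m)\le2/m$. The estimator $\hat\gamma$ is unbiased with covariance $\sigma^2\Sigma_{\hat\theta}^{-1}/(N-k-1)$. So the conditional mean of the divergence is at most
$$
\frac{n+B_{\hat\theta}/2}{N-3},\qquad B_\theta=\sum_iW_{\theta,i}^\top\Sigma_\theta^{-1}W_{\theta,i}. \tag{A4}
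$$
For fixed $\theta$, $B_\theta\sim\chi^2_{kn}$, so $\mathbb Ee^{B_\theta/4}\le2^n$. Hence $\mathbb E\max_\theta B_\theta\le4K+3n$. Pinsker's and Jensen's inequalities now give $\mathbb E\Delta_{x|g,h}\le\sqrt{2(n+K)/(N-3)}$, and (2) gives (8). ∎

### B.2 Proof of Proposition 4

The event $\{\|\hat\theta\|_0\le s\}$ is determined by $S$. We work on this event and add the probability of its complement. Conditionally on $S$ and the unlabeled data, the rejection probability is at most $\alpha+\Delta_{x|g,h}+d_{\rm TV}(P_{\mathbf x|S},\rho^{\star n})$.

*Step 1: a coupling.* If $v_{\hat\theta}=0$, the last distance is zero. Otherwise let $\mathbf u$ be the sample vector of $U_{\hat\theta}$. By (A3), $\rho^{\star n}$ is the law of $\mathbf x$ with $\mathbf u$ replaced by a vector $\boldsymbol\xi$ that is $N(0,I_n)$ given $S$. Since $d_{\rm TV}(N(a,I),N(b,I))\le\|a-b\|$, every coupling satisfies
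$$
d_{\rm TV}(P_{\mathbf x|S},\rho^{\star n})\le\delta_x\,\mathbb E\big[\|\mathbf u-\boldsymbol\xi\|\mid S\big].
$$
Let $\Pi$ project onto the span of $(\mathbf W,\mathbf y)$. Left multiplication of $(\mathbf y,\mathbf Z)$ by an orthogonal matrix preserves its law and leaves $\hat\theta$ unchanged. Hence, given $S$, the law of $\mathbf u$ is invariant under orthogonal maps that fix $(\mathbf W,\mathbf y)$. We can therefore couple $(I-\Pi)\mathbf u$ and $(I-\Pi)\boldsymbol\xi$ so that they point in the same direction. Then
$$
\|\mathbf u-\boldsymbol\xi\|\le2\|\Pi\mathbf u\|+\big|\|\mathbf u\|-\sqrt n\big|+2\|\Pi\boldsymbol\xi\|+\big|\|\boldsymbol\xi\|-\sqrt n\big|.
$$
The last two terms have total mean at most $2\sqrt3+\sqrt2$.

*Step 2: uniform concentration.* For each index set $I$ of size $s$, let $H_I$ be the span of the random variables $(Z_j)_{j\in I}$, $Z^\top\beta$, $Z^\top\beta^\star$ and $Y$. For $V\in H_I$, write $\mathbf V$ for its sample vector. Define
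$$
A=\max_I\ \sup_{V\in H_I,\ \mathbb EV^2=1}\big|\|\mathbf V\|-\sqrt n\big|.
$$
For an $n\times k$ standard Gaussian matrix $G$, Davidson and Szarek (2001) give
$$
\mathbb P\Big(\sup_{\|v\|=1}\big|\|Gv\|-\sqrt n\big|>\sqrt k+t\Big)\le2e^{-t^2/2}.
$$
Since $\dim H_I\le s+3$, a union bound yields $\mathbb EA^2\le Cs\log(ep)$. Also $|\|\mathbf u\|-\sqrt n|\le A$.

*Step 3: the projection.* Fix an $s$-sparse $\theta$. The variable $U_\theta$ is uncorrelated with $W_\theta$, and $|\mathbb EU_\theta Y|\le\|\theta-\theta^\star\|_\Sigma$. Moreover $\operatorname{Var}(Y\mid W_\theta)\ge1$. So every unit-variance $V$ in the span of $(W_\theta,Y)$ has $|\mathbb EU_\theta V|\le\|\theta-\theta^\star\|_\Sigma$.

If $A\le\sqrt n/2$, then $\|\mathbf V\|\ge\sqrt n/2$, and polarization gives $|\mathbf U_\theta^\top\mathbf V-n\,\mathbb EU_\theta V|\le3A\sqrt n$. These bounds hold for all such $\theta$ and $V$ at once, so
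$$
\|\Pi\mathbf u\|\le6A+2\sqrt n\,\|\hat\theta-\theta^\star\|_\Sigma.
$$
If $A>\sqrt n/2$, the same inequality holds because $\|\mathbf u\|\le3A$.

The three steps bound the mean of $d_{\rm TV}(P_{\mathbf x|S},\rho^{\star n})$ on the sparse event by $C\delta_x\sqrt{n\delta_y^2+s\log(ep)}$. On that event $B_{\hat\theta}\le2(\sqrt n+A)^2$. Hence (A4) and Pinsker's inequality bound the contribution of $\Delta_{x|g,h}$ by $C\sqrt{(n+s\log(ep))/N}$. ∎
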